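\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sx}{\mathbb S}
\newcommand{\cL}{\mathcal L}
\newcommand{\BP}{\hat\sigma_{\mathrm{BP}}}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Community Detection for Contextual-LSBM:\\ How Accurate Must the Node Attributes Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse block models with many communities, belief propagation (BP) can misclassify far more nodes than the optimal estimator. Node attributes are expected to remove this gap once they are accurate enough. We determine the required accuracy for the Contextual Labeled Stochastic Block Model. Let $\eps$ be the worst-community error of guessing a node's community from its own attribute. For $K$ equally likely communities and edge probabilities of bounded ratio, we prove that the critical order of $\eps$ is $1/\sqrt{\log K}$. Below it, BP attains the optimal misclassification rate itself, including the leading constant, on every sparse labeled network. Above it, there are models in which all local algorithms fail. For Gaussian attributes, the critical squared separation is $(8+o(1))\log K$ for arbitrary means and $(4+o(1))\log K$ for equidistant means. Without any ratio assumption, a squared separation of $12\log K+31$ suffices for BP to attain the optimal limiting error.
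\end{abstract}

\section{Introduction}

Community detection asks for the hidden groups of nodes that explain an observed network. Its standard model is the Stochastic Block Model (SBM) \cite{HLL}. The labeled SBM (LSBM) \cite{HLM,YP16} allows several kinds of interaction between nodes. Jin, Zhang and Zhang \cite{JZZ} add a Gaussian attribute to each node and call the result the Contextual-LSBM (CLSBM). They give an exponential lower bound on its misclassification rate and a spectral algorithm with a polynomial guarantee. This leaves open what the optimal rate is and when an efficient algorithm reaches it.

The question is hardest when degrees are bounded. A constant fraction of the nodes is then misclassified, and an error exponent does not determine that fraction. The natural algorithm is belief propagation (BP). With many communities, however, BP can stop at a fixed point that is much worse than the optimum, and no efficient algorithm is expected to do better \cite{DKMZ}. Cavity calculations for symmetric models predict that enough side information removes this hard phase \cite{ZMZ}.

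In this paper we ask how accurate the attributes must be for BP to be optimal \emph{whatever network is attached to them}. Attributes that reveal the communities perfectly are enough. It is not clear that anything less is, because the degrees and the number of labels are unrestricted. We show that an attribute error of order $1/\sqrt{\log K}$ is enough, and that this order cannot be improved. In particular, no fixed accuracy below $100\%$ works for all $K$.

\subsection{Organization}
Section~\ref{sec:related} compares our results with earlier work. Section~\ref{sec:main} defines the model and states the lower bound, the guarantees for BP and the Gaussian thresholds. Section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$. The probability simplex in $\mathbb R^K$ is $\Sx$, and its vertices are $e_1,\dots,e_K$. The entrywise product of vectors is $u\odot v$. Logarithms are natural unless a base is shown, and $\psi(t):=(1+t)\log(1+t)-t$.

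\section{Related work and main contributions}\label{sec:related}

When the signal diverges, optimal error exponents are known for the LSBM \cite{YP16}, for general SBMs (see \cite{LWY} for a recent algorithm), and for two symmetric communities with Gaussian attributes \cite{AFW}. Exact recovery with attributes is studied in \cite{DFF,ADJP}.

At bounded degree, optimality of BP reduces to showing that a distant boundary is irrelevant on a tree \cite{KMS,MX}. For two symmetric communities, Abbe, Cornacchia, Gu and Polyanskiy \cite{ACGP} proved this for all network parameters under strong enough side information. Yu and Polyanskiy \cite{YuP} proved it for all nontrivial symmetric side information. Two unequal communities with side information are studied in \cite{SM}. Chin and Sly \cite{CS} treat general SBMs whose network signal is large.

The closest work is that of Gu and Polyanskiy \cite{GP}. They consider the fully symmetric $K$-community SBM with symmetric side information. They prove optimality of BP when the network signal is very weak or sufficiently strong, and show that boundary irrelevance can fail under weak side information. To cover all signals above the Kesten--Stigum threshold, their bounds require side information with a Bhattacharyya coefficient polynomially small in $K$.

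Our main contribution is Theorem~\ref{thm:main}. It needs no symmetry among the communities, no condition on the strength of the network signal, and no bound on the number of labels. The attribute error may be as large as $c/\sqrt{\log K}$, which Theorem~\ref{thm:lower} shows to be the right order. The proof controls the response of a node to its neighbors by the \emph{variance} of its loss. The resulting contraction produces the square root. Theorem~\ref{thm:free} removes the ratio assumption of \cite{YP16,JZZ} for more accurate attributes, and Theorem~\ref{thm:gauss} gives sharp Gaussian thresholds.

Several ingredients come from earlier work. Comparing the two extreme boundary conditions through a convex potential is the degradation method of \cite{ACGP,GP}, and the Bhattacharyya potential in Appendix~\ref{app:free} is theirs. The Poisson form of the recursion appears in \cite{DM}. Our counterexamples are hidden-community models, for which gaps between BP and exhaustive search go back to \cite{Mon,HWX}; see \cite{SN} for side information. The value $4\log K$ is the classical decoding threshold for orthogonal signals.

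\section{Model description and main results}\label{sec:main}

\subsection{Model definition}

\begin{definition}[CLSBM]
Let $2\le K\le n$, and let $\alpha\in\Sx$ have smallest entry $\alpha_*>0$. Let $W_1,\dots,W_L$ be nonzero symmetric $K\times K$ matrices with nonnegative entries, and let $p_1,\dots,p_K$ be probability densities on a common measure space. The communities $\sigma(1),\dots,\sigma(n)$ are i.i.d.\ with law $\alpha$. Given $\sigma$, the following observations are independent.
\begin{itemize}
\item Each pair $\{i,j\}$ is an edge with label $l\in[L]$ with probability $W_l(\sigma(i),\sigma(j))/n$. With the remaining probability it is not an edge.
\item Each node $i$ has an attribute $\mathbf x_i$ with density $p_{\sigma(i)}$.
\end{itemize}
\end{definition}

The model of \cite{JZZ} is the case $p_a=\mathcal N(\mu_a,I)$. We call $(W_l)_{l\in[L]}$ the \emph{network}, and put
\[
d_a:=\sum_l(W_l\alpha)_a,\qquad \bar d:=\max\Big\{2,\ \max_{a,b}\sum_lW_l(a,b)\Big\}.
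\]
The parameters are known and may depend on $n$. We assume throughout that $\log\bar d=o(\sqrt{\log n})$, which covers bounded and polylogarithmic degrees. Parameters that do not depend on $n$ are called \emph{fixed}.

For an estimator $\hat\sigma$, define
\[
s(\hat\sigma):=\E\sum_{i}\mathbf 1\{\hat\sigma(i)\ne\sigma(i)\},\qquad \bar s:=\inf_{\hat\sigma}s(\hat\sigma).
\]
This is the quantity $\bar s$ of \cite{JZZ}. We measure the attributes by how well they work on their own.

\begin{definition}[Confusion rate]
Let $q^X_a(\mathbf x):=\alpha_ap_a(\mathbf x)/\sum_b\alpha_bp_b(\mathbf x)$. The \emph{recall} of community $a$ and the \emph{confusion rate} are
\[
r_a:=\E\big[q^X_a(\mathbf x_1)\mid\sigma(1)=a\big],\qquad \eps:=\max_a(1-r_a).
\]
\end{definition}

Thus a guess drawn from the attribute posterior is wrong with probability at most $\eps$ in every community. Except in Theorem~\ref{thm:free}, we use the ratio condition of \cite{YP16,JZZ}.

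\begin{assumption}\label{ass}
For some $\eta\ge1$, we have $W_l(a,b)\le\eta W_l(a,c)$ for all $l\in[L]$ and $a,b,c\in[K]$.
\end{assumption}

\subsection{Lower bound for local algorithms}

The \emph{ball} of radius $k$ around node $i$ consists of the nodes within distance $k$ of $i$ and the labeled edges having an endpoint within distance $k-1$. An algorithm is \emph{local} if it classifies each node from a ball of radius $o(\log n/\log\log n)$ and the attributes in that ball.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\eta>1$ there are constants $A$ and $K_0$ with the following property. Let $K\ge K_0$, let $\alpha$ be uniform, and put $\delta:=A/\sqrt{\log K}$. There are fixed attribute laws with $\eps\le\delta$ and a fixed network with $L=1$ satisfying Assumption~\ref{ass} such that every local algorithm $\hat\sigma$ obeys
\[
\liminf_{n\to\infty}\frac{s(\hat\sigma)}n\ge0.9\,\frac\delta K,
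\qquad\text{whereas}\qquad
\limsup_{n\to\infty}\frac{\bar s}n\le0.4\,\frac\delta K .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Belief propagation for the CLSBM}

\subsubsection{Algorithm and tree model}

Write $l(i,j)$ for the label of the edge $\{i,j\}$, and let $k_n:=\lceil\log_2(\bar d\log n)\rceil$.

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Belief propagation started from the attributes}

\smallskip
\textbf{Step 1.} For each directed edge, set $m^{0}_{i\to j}:=q^X(\mathbf x_i)$.

\smallskip
\textbf{Step 2.} For $t=1,\dots,k_n-1$, define $m^t_{i\to j}\in\Sx$ by
\[
m^{t}_{i\to j}(a)\ \propto\ \alpha_a\,p_a(\mathbf x_i)\,e^{-d_a}\prod_{u\sim i,\ u\ne j}\big(W_{l(i,u)}m^{t-1}_{u\to i}\big)_a .
\]
If the right side vanishes for all $a$, use $\alpha$.

\smallskip
\textbf{Return} as $\BP(i)$ a maximizer of the same expression with $t=k_n$ and the product taken over all neighbors of $i$.
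}}
\medskip

Each round costs $O(K^2)$ operations per node and edge.

Balls are approximated by a random tree. Its root has community $\sigma\sim\alpha$. A node of community $a$ has, independently for each $(l,b)$, a Poisson number of children of community $b$ and edge label $l$, with mean $\alpha_bW_l(a,b)$. Every node has an attribute. Let $q_k^-$ be the posterior of the root given the labeled tree and its attributes down to depth $k$. Let $q_k^+$ be the posterior when the communities at depth $k$ are also revealed. We write $\nu_k^\pm$ for the law of $q_k^\pm$ and put
\[
R_k^\pm:=\E\big[1-\max_aq^\pm_k(a)\big],\qquad V_k:=\E\|q_k^+-q_k^-\|_2^2 .
\]

These laws satisfy a recursion. Call a probability measure $\nu$ on $\Sx$ with mean $\alpha$ an \emph{experiment}. If a posterior has law $\nu$, then its law given community $b$ is $\nu|_b:=y_b\,\nu(dy)/\alpha_b$. Mark each child of the root by its edge label and the posterior computed from its own subtree. If those posteriors come from the experiment $\nu$, then given $\sigma=a$ the marks form a Poisson process $\omega$ on $[L]\times\Sx$ with intensity $(W_ly)_a\,\nu(dy)$. The root posterior is
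\begin{equation}\label{eq:post}
q_a\ \propto\ \alpha_a\,p_a(\mathbf x)\,e^{-d_a}\prod_{(l,y)\in\omega}(W_ly)_a .
\end{equation}
Let $T\nu$ be the law of $q$. Then $\nu_{k+1}^\pm=T\nu_k^\pm$, where $\nu_0^-$ is the law of $q^X$ and $\nu_0^+=\sum_a\alpha_a\delta_{e_a}$.

We write $\nu\preceq\nu'$ if there is a coupling of $y\sim\nu$ and $y'\sim\nu'$ with $\E[y'\mid y]=y$. Integrals of convex functions increase in this order.

\subsubsection{Theoretical guarantee}

\begin{theorem}[Optimality of BP]\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Suppose that Assumption~\ref{ass} holds and
\begin{equation}\label{eq:cond}
\eps\le\frac{(2\eta)^{-C}}{\sqrt{\log(e/\alpha_*)}} .
\end{equation}
Then $R_k^--R_k^+\le2^{1-k}\sqrt{\bar d}\,R_k^-$ for all $k\ge2$, and
\[
(1-o(1))\,nR^-_{k_n}-1\ \le\ \bar s\ \le\ s(\BP)\ \le\ (1+o(1))\,nR^-_{k_n}+n^{o(1)} .
\]
\end{theorem}
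\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Hence $s(\BP)=(1+o(1))\bar s$ whenever $\bar s$ is at least a positive power of $n$. For fixed parameters, both $\bar s/n$ and $s(\BP)/n$ converge to $\lim_kR_k^-$.

\begin{remark}
For uniform $\alpha$ and a given $\eta>1$, Theorems~\ref{thm:lower} and~\ref{thm:main} match up to a constant factor. The order has a simple heuristic explanation. Overturning a wrong attribute can take a log-likelihood of order $\log K$ from the network, and this log-likelihood fluctuates by $\sqrt{\log K}$. A part of it, of order $\eps\log K$, comes from neighbors whose own attributes are wrong. Errors can sustain one another when that part exceeds the fluctuation.
\end{remark}

The next theorem allows arbitrary ratios, including edge probabilities equal to zero.

\begin{theorem}[No ratio assumption]\label{thm:free}
Let $\kappa:=\max_a\sum_{b\ne a}\sqrt{\alpha_b/\alpha_a}\int\sqrt{p_ap_b}$. If $\kappa\le\sqrt{\alpha_*}/46$, then $s(\BP)=\bar s+o(n)$ for every network.
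\end{theorem}
\begin{proof}See Appendix~\ref{app:free}.\end{proof}

\subsection{Sharp thresholds for Gaussian attributes}

\begin{theorem}\label{thm:gauss}
Let $\alpha$ be uniform, $p_a=\mathcal N(\mu_a,I)$ and $\Delta:=\min_{a\ne b}\|\mu_a-\mu_b\|_2$. Fix $\eta>1$ and $\xi\in(0,1)$, and let $K$ be large enough in terms of $\eta$ and $\xi$.
\begin{enumerate}
\item[(a)] \emph{Arbitrary means.} If $\Delta^2\ge8\log K+8C\log(2\eta)$, then \eqref{eq:cond} holds. Conversely, there are means with $\Delta^2=8\log K-24\log\log K$ and a fixed network satisfying Assumption~\ref{ass} on which every local algorithm has $s(\hat\sigma)\ge\bar s+n/(4K^2)-o(n)$.
\item[(b)] \emph{Equidistant means.} If $\Delta^2\ge4(1+\xi)^2\log K$, then \eqref{eq:cond} holds. If $\Delta^2\le4(1-\xi)^2\log K$, there is a fixed network satisfying Assumption~\ref{ass} on which $\bar s\le n/(4K)+o(n)$, while every local algorithm has $s(\hat\sigma)\ge(1-K^{-c})n-o(n)$. Here $c>0$ depends only on $\xi$.
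\item[(c)] \emph{Arbitrary ratios.} For every $K\ge2$, if $\Delta^2\ge12\log K+31$, then $s(\BP)=\bar s+o(n)$ for every network.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\section{Conclusion}\label{sec:concl}

We have found the order of attribute accuracy at which BP becomes optimal on all sparse labeled networks of bounded ratio, together with the exact leading constants for Gaussian attributes. Our lower bounds concern local algorithms and do not prove hardness for all polynomial-time algorithms. The attributes in Theorem~\ref{thm:lower} are discrete. Without Assumption~\ref{ass}, we locate the worst-case Gaussian constant only between $8$ and $12$. Polynomially large degrees and unknown parameters are also left open.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The model.} Attributes take values in $[K]$. A node of community $b\ne1$ displays $b$. A node of community $1$ displays $1$ with probability $1-\delta$. Otherwise it is \emph{hidden} and displays a uniform element of $\{2,\dots,K\}$. Given the display $b\ne1$, the posterior is supported on $\{1,b\}$, and the odds of community $1$ are $e^{-M}$, where $M:=\log((K-1)/\delta)$. Thus $\eps\le\delta$.

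Let $\theta:=\min\{\eta-1,1\}$ and $W_1(a,b):=w(1+\theta\mathbf 1\{a=b=1\})$. Choose $w$ so that
\[
J:=\frac{w\psi(\theta)}K\quad\text{satisfies}\quad J\Big(1-\frac{3\delta}4\Big)=M .
\]
For large $K$ we have $\delta\le1/2$, so $J\ge\log K$. Hence $J\delta^2\ge A^2$ and $J\delta\ge A\sqrt{\log K}$.

\paragraph{Local algorithms.} Let $\rho_k$ be the mean of $q_k^-(1)$ given that the root is hidden. We show by induction that $\rho_k\le1/12$. First, $\rho_0\le e^{-M}$.

Let $Y$ be the log-likelihood ratio of $\omega$ between community $1$ and any other community, when the children have experiment $\nu_k^-$. Nodes displaying $1$ have mass $(1-\delta)/K$ and $y_1=1$. The other nodes contribute $\delta\rho_k/K$ to $\int y_1^2\,d\nu_k^-$. Since $t^2/3\le\psi(t)\le t^2/2$ on $[0,1]$, given $\sigma=1$ we have
\begin{align*}
\E Y&=w\int\psi(\theta y_1)\,d\nu_k^-\le J\Big(1-\delta+\frac32\delta\rho_k\Big)\le M-\frac{J\delta}8,\\
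\Var Y&=w\int(1+\theta y_1)\log^2(1+\theta y_1)\,d\nu_k^-\le\frac{2\theta^2w}K\le6J .
\end{align*}
A hidden root has $q_{k+1}^-(1)\le e^{Y-M}$. Chebyshev's inequality gives
\[
\rho_{k+1}\le\P\Big(Y>M-\frac{J\delta}{16}\Big)+e^{-J\delta/16}\le\frac{1536}{A^2}+e^{-J\delta/16}\le\frac1{12}
\]
for large $A$ and $K$. The posterior has at most two atoms, so
\[
R_k^-\ge\E\big[q_k^-(1)(1-q_k^-(1))\big]=\frac{\delta(1-\rho_k)}K\ge\frac{11\delta}{12K}.
\]
Lemma~\ref{lem:local}(b) transfers this bound to all local algorithms.

\paragraph{Exhaustive search.} Apply Lemma~\ref{lem:search} with $\gamma=1/5$ and $\beta=\delta\psi(\theta)/8$. In its notation, $\lambda=J(1-\delta/2)/\psi(\theta)$. For large $A$ and then large $K$,
\[
\frac{\lambda\beta^2}4\ge\frac{A^2\psi(\theta)}{512}>\log(5e),\qquad
\lambda(\psi(\theta)-\beta)\ge M+\frac{J\delta}8>\log\frac K\delta+2\log(5e).
\]
Assign community $1$ on the set $\hat S$ returned by the lemma, and assign the displayed community elsewhere. With high probability this makes at most $0.4\,\delta n/K+o(n)$ errors. \qed

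\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Part 1 expresses the effect of the boundary through a linear operator on convex test functions. Part 2 shows that this operator contracts, and Part 3 concludes.

Put $\ell:=\log(e/\alpha_*)$. In this appendix, $x\lesssim y$ means $x\le(2\eta)^{C'}y$ for an absolute constant $C'$ that does not depend on $C$. We may assume $\eps\le1/4$. Let $m_l>0$ be the smallest entry of $W_l$. By symmetry, the entries of any row or column of $W_l$ are within a factor $\eta$ of one another, and all entries lie in $[m_l,\eta^2m_l]$.

Call $\nu$ \emph{admissible} if $\nu=(1-t)\nu_k^-+t\nu_k^+$ for some $k\ge1$ and $t\in[0,1]$. By Lemma~\ref{lem:tree}(a), we then have $\nu\succeq\nu_1^-$ and $T\nu\succeq\nu_1^-$. Define $\pi^\nu_{bc}:=\int y_by_c\,d\nu$, the joint law of two samples from the posterior. Since $y_b(1-y_b)$ is concave,
\begin{equation}\label{eq:lazy}
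\sum_{c\ne b}\pi^\nu_{bc}\le\eps\alpha_b\qquad\text{whenever }\nu\succeq\nu_0^- .
\end{equation}

\subsection{Part 1: Test functions}

Let $w\in\mathbb R^K$ be positive with $\max_aw_a\le\eta\min_aw_a$, and let $f\in\mathbb R^K$. For nonzero $y\ge0$, put
\[
G_{w,f}(y):=(w\cdot y)\,\bar f(y)^2,\qquad\text{where }\bar f(y):=\frac{\sum_aw_ay_af_a}{w\cdot y}.
\]
Let $\mathcal G$ be the class of integrals of the $G_{w,f}$ against finite positive measures with compact support in the set of such pairs $(w,f)$. Each $G\in\mathcal G$ is convex and homogeneous of degree one, so its gradient is homogeneous of degree zero. Its Bregman divergence is
\[
D_G(y,y'):=y\cdot\big(\nabla G(y)-\nabla G(y')\big)\ge0 .
\]
For $G_{w,f}$ this equals $(w\cdot y)(\bar f(y)-\bar f(y'))^2$. Consequently, for arguments in $\Sx$,
\begin{equation}\label{eq:quasi}
\begin{gathered}
D_G(y,y')\le\eta D_G(y',y),\qquad D_G(y,y'')\le2\eta\big(D_G(y,y')+D_G(y',y'')\big),\\
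D_G(e_b,y)\le\eta\sum_cy_cD_G(e_b,e_c).
\end{gathered}
\end{equation}
The last bound is Jensen's inequality, because $\bar f(y)$ averages the $f_c$ with weights at most $\eta y_c$.

Define
\[
\|G\|_\nu^2:=\sum_{b\ne c}\pi^\nu_{bc}\,D_G(e_b,e_c)^2,\qquad \|G\|:=\|G\|_{\nu_1^-},\qquad\pi:=\pi^{\nu_1^-}.
\]
We claim that
\begin{equation}\label{eq:comp}
\|G\|_\nu\lesssim\|G\|\qquad\text{whenever }\nu\succeq\nu_1^- .
\end{equation}
Couple $y\sim\nu_1^-$ and $y'\sim\nu$ with $\E[y'\mid y]=y$. Conditionally independently, draw $b$ and $c$ from $y'$ and draw $a$ from $y$. Then $(b,c)$ has law $\pi^\nu$, while $(b,a)$ and $(a,c)$ have law $\pi$. The second inequality in \eqref{eq:quasi} proves \eqref{eq:comp}.

Next define
\[
\cL_\nu G(y):=\E_{q\sim T\nu}\sum_lG(q\odot W_ly).
\]
This operator preserves $\mathcal G$. Indeed, $G_{w,f}(q\odot W_ly)=G_{w',f'}(y)$, where $w'=W_l(w\odot q)$ has entries within a factor $\eta$, and each entry of $f'$ is an average of entries of $f$.

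With $\nu_t:=(1-t)\nu_k^-+t\nu_k^+$, we have
\begin{equation}\label{eq:interp}
\int G\,d(\nu_{k+1}^+-\nu_{k+1}^-)=\int_0^1\!\!\int\cL_{\nu_t}G\;d(\nu_k^+-\nu_k^-)\,dt .
\end{equation}
To prove this, note that formula \eqref{eq:post} does not depend on $t$. Adding a point $(l,y)$ to $\omega$ changes $q$ to $(q\odot W_ly)/(q\cdot W_ly)$. The intensity factor $(W_ly)_\sigma$ has conditional mean $q\cdot W_ly$ given $(\mathbf x,\omega)$. Lemma~\ref{lem:poisson}(a) and homogeneity therefore give
\[
\frac d{dt}\int G\,dT\nu_t=\int\E\sum_l\big[G(q\odot W_ly)-(q\cdot W_ly)G(q)\big]\,(\nu_k^+-\nu_k^-)(dy).
\]
The subtracted term is linear in $y$ and integrates to zero. This proves \eqref{eq:interp}.

\subsection{Part 2: Contraction}

Define the squared seminorm distance
\[
\Lambda(y,y'):=\sum_{l,a}\frac{\alpha_a}{m_l}\big((W_ly)_a-(W_ly')_a\big)^2,\qquad\Lambda_{bc}:=\Lambda(e_b,e_c).
\]
We first show that communities which remain confusable are close in this distance.

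\begin{lemma}\label{lem:close}
For admissible $\nu$ and every $b$, we have $\sum_c\pi^\nu_{bc}\Lambda_{bc}\lesssim\alpha_b(1+\eps\ell)$.
\end{lemma}
\begin{proof}
Let $\nu'\succeq\nu_0^-$. For $g\in\mathbb R^K$, \eqref{eq:lazy} gives
\[
\int(g\cdot y)^2d\nu'=\sum_a\alpha_ag_a^2-\frac12\sum_{a\ne a'}\pi^{\nu'}_{aa'}(g_a-g_{a'})^2\ge(1-2\eps)\sum_a\alpha_ag_a^2 .
\]
Take $g=W_l(e_b-e_c)$. The exponent in Lemma~\ref{lem:tree}(b) then satisfies
\[
h_{bc}(\nu')\ge\sum_l\frac1{8\eta^2m_l}\int\big((W_ly)_b-(W_ly)_c\big)^2d\nu'\ge\frac{\Lambda_{bc}}{16\eta^2}.
\]
An admissible $\nu$ is a mixture of experiments $T\nu'$ of this kind. Since $y_by_c\le\sqrt{y_by_c}$, it follows that $\pi^\nu_{bc}\le\exp(-\Lambda_{bc}/(16\eta^2))$.

Split the sum at $\lambda:=48\eta^2\ell$. By \eqref{eq:lazy}, the terms with $\Lambda_{bc}\le\lambda$ contribute at most $\lambda\eps\alpha_b$. The others contribute at most $K\lambda e^{-3\ell}\le\lambda\alpha_*^2\lesssim\alpha_b$, because $K\le1/\alpha_*$ and $\ell\alpha_*\le1$.
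\end{proof}

\begin{lemma}\label{lem:contract}
If $C$ in \eqref{eq:cond} is large enough, then $\|\cL_\nu G\|\le\frac14\|G\|$ for all admissible $\nu$ and all $G\in\mathcal G$.
\end{lemma}
\begin{proof}
Write $D:=D_G$ and $D':=D_{\cL_\nu G}$. Generate $(\sigma,\mathbf x,\omega,q)$ as in \eqref{eq:post}, with experiment $\nu$ at the children.

\emph{Step 1: the total squared response to one extra neighbor.} Define
\[
\phi_l(y):=\E\big[\partial_\sigma G(q\odot W_ly)-\partial_\sigma G(q)\,\big|\,\sigma,\mathbf x\big],\qquad
\beta(y):=\E\sum_lm_l\,\phi_l(y)^2 .
\]
Given $(\sigma,\mathbf x)$, the number $\phi_l(y)$ is the mean change in $\partial_\sigma G(q)$ when $(l,y)$ is added to $\omega$. The intensity of $\omega$ is at least $m_l\,\nu(dy)$. Also $\partial_\sigma G(q)=G(e_\sigma)-D(e_\sigma,q)$. By Lemma~\ref{lem:poisson}(b), \eqref{eq:quasi} and \eqref{eq:comp},
\begin{equation}\label{eq:bessel}
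\int\beta\,d\nu\le\E\Var\big(\partial_\sigma G(q)\mid\sigma,\mathbf x\big)\le\E D(e_\sigma,q)^2\le\eta^2\|G\|_{T\nu}^2\lesssim\|G\|^2 .
\end{equation}

\emph{Step 2: a pointwise bound.} Fix $y,y'\in\Sx$, and write $u=W_ly$ and $v=W_ly'$, suppressing $l$. By the chain rule,
\[
D'(y,y')=\E\sum_lD(q\odot u,q\odot v).
\]
For any $t\ge0$, adding the nonnegative term $tD(q\odot v,q\odot u)$ shows that
\[
D(q\odot u,q\odot v)\le\sum_aq_a(u_a-tv_a)\big(\partial_aG(q\odot u)-\partial_aG(q\odot v)\big).
\]
Draw $\tau$ from $q^X(\mathbf x)$, independently of $(\sigma,\omega)$ given $\mathbf x$, and choose $t=u_\tau/v_\tau$. The law of $\sigma$ given $(\mathbf x,\omega,\tau)$ is $q$. In expectation we may therefore replace the $q$-average over $a$ by evaluation at $\sigma$. Averaging next over $\omega$ gives
\[
D'(y,y')\le\E\sum_lX_l\big(\phi_l(y)-\phi_l(y')\big),
\]
where
\[
X_l:=u_\sigma-\frac{u_\tau}{v_\tau}v_\sigma=\mathbf 1\{\sigma\ne\tau\}\Big[(u_\sigma-v_\sigma)-\frac{v_\sigma}{v_\tau}(u_\tau-v_\tau)\Big].
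\]
The pair $(\sigma,\tau)$ is exchangeable, $\P(\sigma=a,\tau\ne a)\le\eps\alpha_a$, and $v_\sigma/v_\tau\le\eta$. Hence $\E\sum_lX_l^2/m_l\lesssim\eps\Lambda(y,y')$. By Cauchy--Schwarz,
\begin{equation}\label{eq:point}
D'(y,y')^2\lesssim\eps\,\Lambda(y,y')\big(\beta(y)+\beta(y')\big).
\end{equation}

\emph{Step 3: averaging over confusable pairs.} For $b\ne c$, draw $y\sim\nu|_b$ and $y'\sim\nu|_c$ independently. Put $\beta_b:=\E\beta(y)$ and $\rho_b:=\E D'(e_b,y)$. Convexity and Lemma~\ref{lem:close} give
\[
\E\Lambda(e_b,y)\le\alpha_b^{-1}\sum_a\pi^\nu_{ba}\Lambda_{ba}\lesssim1+\eps\ell,
\]
and so $\E\Lambda(y,y')\lesssim\Lambda_{bc}+1+\eps\ell$. By \eqref{eq:quasi}, $D'(e_b,e_c)\lesssim\E D'(y,y')+\rho_b+\rho_c$. Using \eqref{eq:point} and Cauchy--Schwarz again,
\begin{equation}\label{eq:pair}
D'(e_b,e_c)^2\lesssim\eps\,(\Lambda_{bc}+1+\eps\ell)(\beta_b+\beta_c)+\rho_b^2+\rho_c^2 .
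\end{equation}

By \eqref{eq:quasi}, $\rho_b\le\eta\alpha_b^{-1}\sum_{a\ne b}\pi^\nu_{ba}D'(e_b,e_a)$. Cauchy--Schwarz, \eqref{eq:lazy} and \eqref{eq:comp} then yield
\[
\sum_b\alpha_b\rho_b^2\le\eta^2\eps\|\cL_\nu G\|_\nu^2\lesssim\eps\|\cL_\nu G\|^2.
\]
Also $\sum_b\alpha_b\beta_b=\int\beta\,d\nu$. Multiply \eqref{eq:pair} by $\pi_{bc}$ and sum over $b\ne c$. Lemma~\ref{lem:close} for $\nu_1^-$, together with \eqref{eq:lazy} and \eqref{eq:bessel}, gives
\[
\|\cL_\nu G\|^2\lesssim(\eps+\eps^2\ell)\,\|G\|^2+\eps^2\|\cL_\nu G\|^2 .
\]
Both coefficients are at most $2(2\eta)^{-C}$ by \eqref{eq:cond}. The norms are finite, so for large $C$ we can absorb the last term and obtain the claim.
\end{proof}

\subsection{Part 3: From contraction to the misclassification rate}

For $G\in\mathcal G$, we use $\nu_1^+\preceq\nu_0^+$ and $G(q)=q\cdot\nabla G(q)$ to get
\[
\int G\,d(\nu_1^+-\nu_1^-)\le\E D_G(e_\sigma,q_1^-)\le\eta\sum_{b\ne c}\pi_{bc}D_G(e_b,e_c)\le\eta\sqrt\eps\,\|G\|.
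\]
Induction with \eqref{eq:interp} and Lemma~\ref{lem:contract} shows that
\begin{equation}\label{eq:decay}
\int G\,d(\nu_k^+-\nu_k^-)\le4^{1-k}\eta\sqrt\eps\,\|G\|\qquad(k\ge1).
\end{equation}

Take $G_0(y):=\|y\|_2^2/\sum_ay_a$. It belongs to $\mathcal G$, and $V_k=\int G_0\,d(\nu_k^+-\nu_k^-)$. For $q\in\Sx$, the normalization of $q\odot W_le_b$ has mass at most $\eta(1-\max_aq_a)$ outside a mode of $q$. Hence
\[
D_{G_0}(q\odot W_le_b,\,q\odot W_le_c)\le4\eta\,(q\cdot W_le_b)\,(1-\max_aq_a).
\]
Let $k\ge2$ and let $\nu$ be a mixture of $\nu_{k-1}^-$ and $\nu_{k-1}^+$. Since $T\nu\succeq\nu_k^-$, summing over $l$ and using \eqref{eq:lazy} gives $\|\cL_\nu G_0\|\le4\eta\sqrt\eps\,\bar d\,R_k^-$. By \eqref{eq:interp} and \eqref{eq:decay},
\[
V_k\le4^{3-k}\eta^2\eps\,\bar d\,R_k^-\le4^{-k}\bar d\,R_k^-
\]
for large $C$. Lemma~\ref{lem:tree}(c) now gives $R_k^--R_k^+\le2^{1-k}\sqrt{\bar d}\,R_k^-$.

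At $k=k_n$ the factor $2^{1-k}\sqrt{\bar d}$ is at most $2/\log n$. Moreover, $k_n\log(\bar d\log^2n)=o(\log n)$. Parts (a) and (c) of Lemma~\ref{lem:local} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

We use $z_{ab}$, $h_{ab}$ and $\zeta_{ab}$ from Lemma~\ref{lem:tree}(b), and put $H_{ab}:=h_{ab}(\nu_0^+)\le\bar d$. The definition of $\kappa$ says that $\sum_{b\ne a}\zeta_{ab}\le\kappa\alpha_a$.

\subsection{Part 1: A comparison inequality}

We claim the following. If $\nu\preceq\nu'$ and $z_{cd}(\nu)-z_{cd}(\nu')\le\zeta_{cd}\,\phi_{cd}$ for all $c<d$, where $\phi_{cd}\ge0$, then
\begin{equation}\label{eq:star}
0\le h_{ab}(\nu')-h_{ab}(\nu)\le\tfrac14\sqrt{H_{ab}}\,\max_{c<d}\sqrt{H_{cd}}\,\phi_{cd}.
\end{equation}

Fix $l$, let $u$ and $v$ be rows $a$ and $b$ of $W_l$, and set $F_l(y):=\sqrt{(u\cdot y)(v\cdot y)}$. This function is concave, and $h_{ab}(\nu)+\sum_l\int F_l\,d\nu$ does not depend on $\nu$. This gives the lower bound in \eqref{eq:star}.

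For the upper bound we may assume $u,v\ne0$. Put $P_{cd}:=u_cv_d$, and omit below the pairs with $P_{cd}=P_{dc}=0$. Differentiate twice at a positive vector $y$ in a direction $y\odot g$. We obtain
\[
-F_l''=\frac1{4F_l^3}\Big(\sum_{c<d}y_cy_d(P_{cd}-P_{dc})(g_c-g_d)\Big)^2
\le\frac1{4F_l}\sum_{c<d}y_cy_d\frac{(P_{cd}-P_{dc})^2}{P_{cd}+P_{dc}}(g_c-g_d)^2 .
\]
Here we used Cauchy--Schwarz and $\sum_{c<d}y_cy_d(P_{cd}+P_{dc})\le F_l^2$. Furthermore,
\[
F_l\ge\sqrt{y_cy_d}\,\big(\sqrt{P_{cd}}+\sqrt{P_{dc}}\big),\qquad -(\sqrt{y_cy_d})''=\tfrac14\sqrt{y_cy_d}\,(g_c-g_d)^2 .
\]
It follows that $F_l-\sum_{c<d}N^l_{cd}\sqrt{y_cy_d}$ is convex, where
\[
N^l_{cd}:=\frac{2(\sqrt{P_{cd}}-\sqrt{P_{dc}})^2}{\sqrt{P_{cd}}+\sqrt{P_{dc}}}.
\]
Therefore $h_{ab}(\nu')-h_{ab}(\nu)\le\sum_{c<d}\sum_lN^l_{cd}\,\zeta_{cd}\phi_{cd}$.

Put $t_{ab}(c):=\frac12\sum_l(\sqrt{W_l(a,c)}-\sqrt{W_l(b,c)})^2$, so that $H_{ab}=\sum_c\alpha_ct_{ab}(c)$. Let $S_{ab,cd}:=t_{ab}(c)+t_{ab}(d)$. Apply Lemma~\ref{lem:det} to the entrywise square root of the submatrix of $W_l$ with rows $a,b$ and columns $c,d$. Symmetry of $W_l$ and Cauchy--Schwarz in $l$ give
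\[
\sum_lN^l_{cd}\le16\sqrt{S_{ab,cd}\,S_{cd,ab}}.
\]
We also have
\[
\sum_{c<d}\zeta_{cd}S_{ab,cd}\le\kappa H_{ab},\qquad S_{cd,ab}\le\frac{H_{cd}}{\alpha_*},\qquad\sum_{c<d}\zeta_{cd}\le\frac\kappa2 .
\]
Cauchy--Schwarz in $(c,d)$ proves \eqref{eq:star}, because $16\kappa/\sqrt{2\alpha_*}\le1/4$.

\subsection{Part 2: Iteration}

Let $B_k:=\max_{a<b}\sqrt{H_{ab}}\,e^{-h_{ab}(\nu_k^-)}$, so that $B_0\le\sqrt{\bar d}$. Applying \eqref{eq:star} to $\nu_{k+1}^-\preceq\nu_0^+$ gives
\begin{equation}\label{eq:burn}
H_{ab}-h_{ab}(\nu_{k+1}^-)\le\tfrac14\sqrt{H_{ab}}\,B_k .
\end{equation}
For each pair, then, either $\sqrt{H_{ab}}\le B_k/2$ or $h_{ab}(\nu_{k+1}^-)\ge H_{ab}/2$. Hence $B_{k+1}\le\max\{B_k/2,1\}$, and $B_k\le1$ for $k\ge k_0:=\lceil\frac12\log_2\bar d\rceil$. The same two cases show that $H_{ab}\,e^{-h_{ab}(\nu_k^-)}\le1$ for $k>k_0$.

Define $U_k:=\max_{a<b}\big(h_{ab}(\nu_k^+)-h_{ab}(\nu_k^-)\big)/\sqrt{H_{ab}}$, with $0/0:=0$. By \eqref{eq:burn}, $U_{k_0+1}\le1/4$. Lemma~\ref{lem:tree}(b) gives
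\begin{equation}\label{eq:zgap}
z_{cd}(\nu_{k+1}^-)-z_{cd}(\nu_{k+1}^+)\le\zeta_{cd}\,e^{-h_{cd}(\nu_k^-)}\sqrt{H_{cd}}\,U_k .
\end{equation}
For $k>k_0$, \eqref{eq:star} now yields $U_{k+1}\le U_k/4$. Thus $U_k\le4^{k_0-k}$.

Finally, let $\Psi(y):=\sum_{c<d}\sqrt{y_cy_d}$. In a direction $x=y\odot g$ tangent to $\Sx$, the bound $\sqrt{y_cy_d}\le1/2$ gives
\[
-\Psi''\ge\frac12\sum_{c<d}y_cy_d(g_c-g_d)^2=\frac12\sum_c\frac{x_c^2}{y_c}\ge\frac12\|x\|_2^2 .
\]
So $\Psi+\frac14\|\cdot\|_2^2$ is concave on $\Sx$. By \eqref{eq:zgap}, for $k>k_0$,
\[
V_{k+1}\le4\int\Psi\,d(\nu_{k+1}^--\nu_{k+1}^+)\le2\kappa\,4^{k_0-k}\le\bar d\,4^{-(k+1)}.
\]
Hence $V_{k_n}\to0$. Lemmas~\ref{lem:tree}(c) and~\ref{lem:local} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Below, $Z,Z_1,Z_2,\dots$ are independent standard Gaussian variables. Equidistant means can be taken to be $\mu_a=te_a$ with $t=\Delta/\sqrt2$. Put $m:=\sqrt{2\log K}$.

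\subsection{Part 1: Sufficiency}

For (a),
\[
1-r_a\le\sum_{b\ne a}\int\min\{p_a,p_b\}\le2K\,\P(Z\ge\Delta/2)\le\frac{2K}\Delta e^{-\Delta^2/8}.
\]
This implies \eqref{eq:cond}, since $\Delta^2\ge4\log(eK)$.

For (b), we have $t\ge(1+\xi)m$. Choosing the largest coordinate of the attribute fails with probability at most
\[
\P(Z\le-\xi m/2)+K\,\P\big(Z\ge(1+\xi/2)m\big)\le2K^{-\xi^2/4}.
\]
By symmetry, $\eps=\E[1-\|q^X\|_2^2]\le2\E[1-\max_aq^X_a]\le4K^{-\xi^2/4}$. So \eqref{eq:cond} holds for large $K$.

For (c), $\kappa\le Ke^{-\Delta^2/8}\le1/(46\sqrt K)$, and Theorem~\ref{thm:free} applies.

\subsection{Part 2: Necessity}

\paragraph{Small recall.} For (a), take $\mu_1=0$ and $\mu_b=\Delta e_b$ for $b\ge2$. Let $x:=\Delta/2+2(\log\log K)/\Delta$. Then $x^2/2=\log K-2\log\log K+o(1)$. The standard Gaussian tail bound gives $\P(\max_{b\ge2}Z_b<x)\le\exp(-c'\log^{3/2}K)$ for some $c'>0$. In community $1$, we have $q_1^X\le\exp(\Delta^2/2-\Delta\max_{b\ge2}Z_b)$. Hence $r_1\le2/\log^2K$.

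For (b), adding noise can only decrease $r_a=K\E(q_a^X)^2$, so we may take $t=(1-\xi)m$. Outside an event of probability polynomially small in $K$, we have $Z_a\le\xi m/3$ and $\max_{b\ne a}Z_b\ge(1-\xi/3)m$. In community $a$, these bounds imply $q^X_a\le e^{-t\xi m/3}$. So every recall is polynomially small in $K$.

\paragraph{The network.} Let $B=\{1\}$ in case (a) and $B=[K]$ in case (b). In both cases $r:=\max_{a\in B}r_a=o(1/\log K)$. Put $\theta:=\min\{\eta-1,1\}$, and use one label for each $l\in B$:
\[
W_l(a,b):=w\big(1+\theta\mathbf 1\{a=b=l\}\big),\qquad w:=A'K\log K .
\]
For a large constant $A'$ depending only on $\theta$, Lemma~\ref{lem:search} applies to each label with $\delta=1$, $\gamma=1/(8K)$ and $\beta=\psi(\theta)/2$. Each community in $B$ can therefore be recovered up to $n/(4K^2)+o(n)$ nodes.

\paragraph{The recall stays small on the tree.} Put $\rho_k:=K\max_{a\in B}\int y_a^2\,d\nu_k^-$ and $J:=\theta^2w/K$. For $b\in B$, let $Q_b$ be the likelihood ratio of the label-$b$ part of $\omega$ between the intensities $w(1+\theta y_b)\nu_k^-$ and $w\nu_k^-$. Set $Q_b=1$ for $b\notin B$. By Jensen's inequality,
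\[
q_{k+1}^-(a)=\frac{q_a^XQ_a}{\sum_bq_b^XQ_b}\le q_a^X\sum_bq_b^X\frac{Q_a}{Q_b}.
\]
Given $\sigma=a\in B$, the $Q_b$ and the attribute are independent. Lemma~\ref{lem:poisson}(c) gives $\E Q_a\le e^{J\rho_k}$, and $\E[1/Q_b]\le e^{J\rho_k}$ for $b\ne a$. Hence $\rho_{k+1}\le re^{2J\rho_k}$. Since $\rho_0=r$ and $4Jr\le\log2$ for large $K$, we have $\rho_k\le2r$ for all $k$.

In case (b), it follows that $1-R_k^-\le(\E\|q_k^-\|_2^2)^{1/2}\le\sqrt{2r}$. The recovered sets give $\bar s\le n/(4K)+o(n)$.

In case (a), let $b^*$ maximize $q^X_b$ over $b\ne1$, and put $R_\circ:=\P(\sigma\notin\{1,b^*\})$. Assigning $1$ on the recovered set and $b^*$ elsewhere gives $\bar s/n\le R_\circ+1/(4K^2)+o(1)$. The network does not change the posterior ratios among communities other than $1$. Thus, with $q=q_k^-$,
\[
R_k^-=R_\circ+\E\min\{q_1,q_{b^*}\}\ge R_\circ+\frac{\E[q_1(1-q_1)]}K\ge R_\circ+\frac1{2K^2}.
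\]
In both cases Lemma~\ref{lem:local}(b) finishes the proof. \qed

\section{Technical lemmas}

The first lemma collects standard identities; see \cite{LP}.

\begin{lemma}\label{lem:poisson}
Let $\omega$ be a Poisson process with finite intensity $\lambda$. Let $F$ be bounded, and put $\phi(z):=\E[F(\omega+\delta_z)-F(\omega)]$.
\begin{enumerate}
\item[(a)] If $\lambda=(1-t)\lambda_0+t\lambda_1$, then $\frac d{dt}\E F=\int\phi\,d(\lambda_1-\lambda_0)$.
\item[(b)] $\int\phi^2d\lambda\le\Var F$.
\item[(c)] For bounded $g\ge0$, $\E\prod_{z\in\omega}g(z)=\exp\int(g-1)\,d\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (c) follow from the series $\E F=e^{-|\lambda|}\sum_j\frac1{j!}\int F\,d\lambda^{\otimes j}$, where $|\lambda|$ is the total mass. For (b), let $N:=\sum_{z\in\omega}\phi(z)$. The Mecke formula gives $\operatorname{Cov}(F,N)=\Var N=\int\phi^2d\lambda$. Now apply Cauchy--Schwarz.
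\end{proof}

\begin{lemma}\label{lem:tree}
The following hold for every network.
\begin{enumerate}
\item[(a)] The map $T$ preserves $\preceq$, and $\nu_0^-\preceq\nu_1^-\preceq\dots\preceq\nu_k^-\preceq\nu_k^+\preceq\nu_0^+$.
\item[(b)] Let $z_{ab}(\nu):=\int\sqrt{y_ay_b}\,d\nu$ and $\zeta_{ab}:=\sqrt{\alpha_a\alpha_b}\int\sqrt{p_ap_b}$. Then $z_{ab}(T\nu)=\zeta_{ab}e^{-h_{ab}(\nu)}$, where
\[
h_{ab}(\nu):=\frac12\sum_l\int\Big(\sqrt{(W_ly)_a}-\sqrt{(W_ly)_b}\Big)^2d\nu .
\]
\item[(c)] $R_k^--R_k^+\le2\sqrt{V_kR_k^-}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $(y,y')$ couples $\nu\preceq\nu'$. Independently replace each mark $y'$ by a sample of $y$ given $y'$. In every community, this turns the Poisson process for $\nu'$ into the one for $\nu$. Hence $T\nu\preceq T\nu'$. The chain of comparisons is the tower property.

(b) The quantity $z_{ab}(T\nu)$ is $\sqrt{\alpha_a\alpha_b}$ times the Hellinger affinity between the laws of $(\mathbf x,\omega)$ in communities $a$ and $b$. The affinity factorizes, and Lemma~\ref{lem:poisson}(c) evaluates the Poisson factor.

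(c) Let $a^\pm$ maximize $q_k^\pm$, and put $x:=q_k^+-q_k^-$. Then
\[
R_k^--R_k^+=\E\big[q_k^+(a^+)-q_k^+(a^-)\big]\le\E[x_{a^+}-x_{a^-}]\le\sqrt{2V_k\,\P(a^+\ne a^-)}.
\]
Finally, $\P(a^+\ne a^-)\le R_k^++R_k^-\le2R_k^-$.
\end{proof}

\begin{lemma}[From the tree to the graph]\label{lem:local}
Suppose $k\ge1$ and $(\bar d\log^2n)^k=n^{o(1)}$.
\begin{enumerate}
\item[(a)] $\bar s\ge(1-o(1))nR_k^+-1$.
\item[(b)] Every algorithm using balls of radius $k$ has $s(\hat\sigma)\ge(1-o(1))nR_k^--1$.
\item[(c)] With $k$ rounds, $s(\BP)\le(1+o(1))nR_k^-+n^{o(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $W:=\sum_lW_l$. Let $\mathcal B$ be the ball around a given node, and let $I$ be its set of nodes at distance less than $k$. We compare the law $\P$ of $(\mathcal B,\sigma)$ with a law $\mathbb Q$. Under $\mathbb Q$, generate the tree to depth $k$, give its non-root nodes distinct random names, and give all unused names i.i.d.\ communities. Declare failure if the tree has more than $n$ nodes.

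Call $(\mathcal B,\sigma)$ \emph{good} if $\mathcal B$ is a tree with at most $\bar d\log^2n$ children per node and
\[
\max_a\Big|\frac1n\sum_jW(a,\sigma(j))-d_a\Big|\le\bar d\,n^{-1/3}.
\]
A good ball has $m=n^{o(1)}$ nodes. Chernoff and Hoeffding bounds show that the good event has $\mathbb Q$-probability $1-o(1/n)$. Its $\P$-probability is at least $1-n^{-1+o(1)}$, because exploring $n^{o(1)}$ nodes closes a cycle with probability at most $n^{o(1)}\bar d/n$.

On the good event,
\[
\frac{\P(\mathcal B,\sigma)}{\mathbb Q(\mathcal B,\sigma)}
=\prod_{j=1}^{m-1}\Big(1-\frac jn\Big)\prod_{i\in I}e^{d_{\sigma(i)}}\prod_{\{i,j\}}\Big(1-\frac{W(\sigma(i),\sigma(j))}n\Big),
\]
where the last product runs over non-edges meeting $I$. The logarithm of this ratio is $O(m\bar d\,n^{-1/3}+m^2\bar d^2/n)=o(1)$, uniformly. The attributes have the same conditional law under $\P$ and $\mathbb Q$.

Under $\mathbb Q$, the smallest error of a rule based on the ball and its attributes is $R_k^-$, and BP attains it. This proves (b) and (c).

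For (a), reveal the communities of all nodes outside $I$. Given these, the ball and its attributes, the remaining observations are independent of the root's community. Under $\mathbb Q$, the smallest error with this information is $R_k^+$. The same comparison applies.
\end{proof}

\begin{lemma}[Exhaustive search]\label{lem:search}
Fix $K\ge2$, $w>0$ and $\theta,\delta\in(0,1]$. Each node belongs to a set $S$ independently with probability $1/K$. Each member is independently hidden with probability $\delta$, and the set $S_0$ of the other members is known. Edges appear independently, with probability $w(1+\theta)/n$ inside $S$ and $w/n$ elsewhere. Put $\lambda:=(1-\delta/2)w/K$. Suppose that $\beta\in(0,\theta)$ and $\gamma\in(0,1)$ satisfy
\[
\frac{\lambda\beta^2}4>\log\frac e\gamma,\qquad\lambda\big(\psi(\theta)-\beta\big)>\log\frac K\delta+2\log\frac e\gamma .
\]
Then some estimator has $|\hat S\triangle S|\le2\gamma\delta n/K+o(n)$ with probability $1-o(1)$.
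\end{lemma}
\begin{proof}
Let $m:=\lfloor\delta n/K-n^{2/3}\rfloor$. Choose a set $U$ of $m$ nodes outside $S_0$ to maximize the number of edges in $\hat S:=S_0\cup U$. Condition on $S$ and $S_0$. With high probability, $|S|=n/K+o(n)$ and $m\le|S\setminus S_0|\le m+3n^{2/3}$.

Consider a candidate $U$ with $j\ge\gamma\delta n/K$ nodes outside $S$. Replace those nodes by the $j$ lowest-numbered nodes of $S\setminus(S_0\cup U)$. This removes $N$ pairs of edge probability $w/n$ and adds $N$ pairs inside $S$, where
\[
N=j\Big(|S_0|+m-\frac{j+1}2\Big),\qquad\text{so that}\quad u:=\frac{Nw}n\ge j(\lambda-o(1)).
\]
If $U$ is a maximizer, then either the added pairs contain at most $(1+\theta-\beta)u$ edges, or the removed pairs contain at least that many.

The first event has probability at most $e^{-\beta^2u/4}$. It depends on $U$ only through $U\cap S$, for which there are at most $(e/\gamma)^je^{o(n)}$ choices.

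The second event has probability at most $e^{-u\psi(\theta-\beta)}\le e^{-u(\psi(\theta)-\beta)}$. There are at most $(e/\gamma)^j(eK/(\gamma\delta))^je^{o(n)}$ choices of $U$.

By the hypotheses, both union bounds tend to zero after summing over $j$. Hence $|\hat S\setminus S|<\gamma\delta n/K$ with high probability. Since $|\hat S|=|S|-o(n)$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:det}
Let $(x_{ij})$ be a $2\times2$ matrix with nonnegative entries. Let $\rho$ be the Euclidean distance between its rows and $\gamma$ the distance between its columns. Then
\[
(x_{11}x_{22}-x_{12}x_{21})^2\le4\rho\gamma\,(x_{11}x_{22}+x_{12}x_{21}).
\]
\end{lemma}
\begin{proof}
After permuting rows and columns, $x:=x_{11}$ is the largest entry. The determinant is $\Omega=x_{11}(x_{22}-x_{12})-x_{12}(x_{21}-x_{11})$, so $|\Omega|\le\sqrt2\,x\rho$. Transposing gives $|\Omega|\le\sqrt2\,x\gamma$.

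If $x_{22}\ge x/2$, then $\Omega^2\le2x^2\rho\gamma\le4\rho\gamma\,x_{11}x_{22}$.

Otherwise, $x/2<x_{11}-x_{22}\le(\rho+\gamma)/\sqrt2\le\sqrt2\max\{\rho,\gamma\}$. Then $|\Omega|\le\sqrt2\,x\min\{\rho,\gamma\}\le4\rho\gamma$. Multiply this by $|\Omega|\le x_{11}x_{22}+x_{12}x_{21}$.
\end{proof}

\end{document}
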